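\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pMP}{\pi_{\mathrm{MP}}}
\newcommand{\pPB}{\pi_{\mathrm{PB}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{How large a sample does the weighted bootstrap need? Sharp thresholds for multivariate goodness-of-fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplier goodness-of-fit tests of Kojadinovic and Yan (2012) are meant to replace the parametric bootstrap when the sample size $n$ is large. We determine what ``large'' means as a function of the dimension $d$ when the null distribution has independent components. The fitted model can be, for instance, the full multivariate normal family. For the Cram\'er--von Mises statistic, the threshold for the equivalence of the two bootstraps is $2^d$, and the level of the multiplier test is not monotone in $n$. With normal multipliers, a nominal 5\% test has limiting level 5\% if $n \gg 2^d$, about 9\% if $3^{d/2} \ll n \ll 2^d$, and zero if $n \ll 3^{d/2}$. Explicit formulas describe both transitions and the local powers. For the Kolmogorov--Smirnov statistic, the threshold of validity is $e^{d/e}$. A correction with no computational cost brings the Cram\'er--von Mises threshold down to the same value. When $n$ is of order $2^d$, the corrected test has strictly larger local power than the original parametric bootstrap test.
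\end{abstract}

\section{Introduction}

Consider i.i.d.\ random vectors $X_1,\dots,X_n$ in $\Rset^d$ with distribution $P$ and cumulative distribution function (c.d.f.) $F$, and a model $\MM=\{F_\theta:\theta\in\mathcal{O}\}$, $\mathcal{O}\subset\Rset^p$. Classical tests of $H_0:F\in\MM$ use the process $\Fb_n=\sqrt n(F_n-F_{\theta_n})$, where $F_n$ is the empirical c.d.f.\ and $\theta_n$ is an estimator. When $d>1$, it is convenient to evaluate $\Fb_n$ at the observations only. This gives the Cram\'er--von Mises and Kolmogorov--Smirnov statistics
$$
S_n^*=\frac1n\sum_{k=1}^n\{\Fb_n(X_k)\}^2\qquad\mbox{and}\qquad T_n^*=\max_{1\le k\le n}|\Fb_n(X_k)|.
$$

The {\em parametric bootstrap} \citep{Stu93,GenRem08} calibrates these statistics by recomputing them on samples drawn from $F_{\theta_n}$. The much faster {\em weighted} or {\em multiplier bootstrap}, studied by \citet{KojYan12} following \citet{Bur00}, keeps the sample fixed. Its replicates $\tilde S_n^*$ and $\tilde T_n^*$ are obtained by replacing $\Fb_n$ with
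$$
\Fb_n''(x)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\bar Z)\1(X_i\le x)-\zeta_n^\top\dot F_{\theta_n}(x),\qquad
\zeta_n=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\bar Z)\psi_n(X_i).
$$
Here $Z_1,\dots,Z_n$ are i.i.d.\ multipliers with average $\bar Z$, $\dot F_\theta$ is the gradient of $F_\theta$ in $\theta$, and $\psi_n$ estimates the influence function of $\theta_n$.

\citet{KojYan12} justified this procedure for fixed $d$, and investigated by simulation, for $d\le3$, how large $n$ should be in practice. The aim of this paper is to find how the required sample size depends on $d$.

Several lines of work are related to this question. For the integrated Cram\'er--von Mises statistic under a simple hypothesis, \citet{Ham97} obtained a normal limit by letting first $n$ and then $d$ tend to infinity. Sufficient conditions for the validity of multiplier bootstraps in growing dimension are available for quadratic forms and balls \citep{Pou15,FanKoi24} and for maxima \citep{CCK17}. Failures are also known. \citet{TanZhu22} showed that the wild bootstrap breaks down for the integrated conditional moment test with many covariates, and \citet{CheKoi26} that normal multipliers can fail for projected balls whose rank is proportional to $n$. In all these results, the norm or the set is specified independently of the sample. In $S_n^*$ and $T_n^*$, the observations also serve as evaluation points, and this double role turns out to be decisive.

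We obtain three sharp thresholds. At $n\approx2^d$, the two bootstraps of $S_n^*$ cease to be equivalent, whatever the multipliers. Between $3^{d/2}$ and $2^d$, the multiplier test holds its level only if the multipliers have kurtosis five, and both usual choices make it liberal. Below $3^{d/2}$, its level with normal multipliers drops to zero. The third threshold, $e^{d/e}$, governs $T_n^*$ and a corrected version of $S_n^*$. It is the size at which the maximum degree of a random $d$-dimensional order starts to grow \citep{BolBri95}.

The results and the corrected procedure are presented in the second section. The third section illustrates the limiting formulas numerically. The proofs, and the verification of the assumptions for the multivariate normal model, are given in the appendices.

\section{The weighted bootstrap in growing dimension}

The dimension, the model and $P$ may all depend on $n$, and limits are taken as $n\to\infty$. We write $Pf=\int f\,\dd P$, and $P_\theta$ for the distribution with c.d.f.\ $F_\theta$. For a statistic $S$, let $\pMP(S)$ and $\pPB(S)$ be the conditional probabilities, given the sample, that a multiplier replicate and a parametric bootstrap replicate, respectively, are at least $S$. These are the $p$-values without Monte Carlo error. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal c.d.f.

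\subsection{Theoretical results}

We assume that
\begin{enumerate}[({A}1)]
\item $d\to\infty$ and $n^{1/d}\to\gamma\in(1,\infty]$;
\item the model contains a distribution $P_0$, with c.d.f.\ $F_0$, whose components are independent and have continuous c.d.f.s;
\item the multipliers are independent of the sample and have a fixed law with mean 0, variance 1 and finite eighth moment.
\end{enumerate}
Put $v=\mathrm{Var}(Z_1^2)$. Thus $v=2$ for normal multipliers, and $v=0$ for Rademacher multipliers, which are uniform on $\{-1,1\}$.

For a signed measure $\nu$, let $\|\nu\|$ be the norm of $\dd\nu/\dd P_0$ in $L^d(P_0)$, with $\|\nu\|=\infty$ if there is no density. Concerning estimation, we only require that, for some constant $K\ge0$,
\begin{enumerate}[({A}1)]
\setcounter{enumi}{3}
\item $\sqrt n\|P_{\theta_n}-P_0\|$ and $\sqrt n\|P_{\theta_n^\#}-P_{\theta_n}\|$ are $O_P(d^K)$, where $\theta_n^\#$ is the estimate computed from a parametric bootstrap sample;
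\item $|\zeta_n^\top\dot F_{\theta_n}(x)|\le O_P(d^K)F_0(x)^{1-1/d}$, uniformly in $x$.
\end{enumerate}
Define
$$
\rho_n=\frac n{2^d},\qquad s_n=\frac{n^{3/2}}{3^{d/2}},\qquad \sigma_n=s_n\sqrt{1+\rho_n},\qquad \mu_n=\frac{n^3}{s_n}P(F-F_0)^2,
$$
and let $\gamma_1=3e^{-2/3}\approx1.540$. By a {\em local alternative} we mean the situation in which
\begin{equation}
\label{local}
\gamma>27/16\qquad\mbox{and}\qquad s_n^2\|P-P_0\|^2=O(\sigma_n).
\end{equation}
The following three propositions are proved in Appendix~\ref{proofs}. Each assumes (A1)--(A5).

\begin{prop}
\label{propS}
Suppose that $P=P_0$ and $\gamma>\gamma_1$, or that~\eqref{local} holds. Then
\begin{align}
\Pr\{\pMP(S_n^*)\le\alpha\}&=\Phi\left(\frac{\mu_n-z\sqrt{2\rho_n+2+v+v3^d/n^2}}{\sqrt{2\rho_n+6}}\right)+o(1),\label{powMP}\\
\Pr\{\pPB(S_n^*)\le\alpha\}&=\Phi\left(\frac{\mu_n}{\sqrt{2\rho_n+12}}-z\right)+o(1),\label{powPB}
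\end{align}
and $\pMP(S_n^*)-\pPB(S_n^*)\to0$ in probability if and only if $n/2^d\to\infty$.

Furthermore, if $P=P_0$, $v>0$ and $1<\gamma<\sqrt3$, then $\pMP(S_n^*)\to1/2$ in probability.
\end{prop}

Since $\gamma_1<\sqrt3$, formula~\eqref{powMP} with $\mu_n=0$ gives the level for every $\gamma>1$ when $v>0$. In the range $3^{d/2}\ll n\ll2^d$, the level tends to
$$
1-\Phi\left(z\sqrt{(1+EZ_1^4)/6}\right),
$$
which equals $\alpha$ only if $EZ_1^4=5$. The parametric bootstrap holds its level throughout this range.

\begin{prop}
\label{propT}
Let $P=P_0$ and let the multipliers be standard normal. If $e^{1/e}<\gamma<\infty$, then $\pMP(T_n^*)$ is asymptotically uniform on $(0,1)$. If $\gamma<e^{1/e}$, then $\pMP(T_n^*)\to1$ in probability.
\end{prop}

The over-rejection in Proposition~\ref{propS} arises because $X_k$ always lies in its own lower orthant. Removing this contribution leads to the statistic and replicate
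\begin{equation}
\label{loo}
S_n^\circ=\frac1n\sum_{k=1}^n\left\{\Fb_n(X_k)-\frac1{\sqrt n}\right\}^2,\qquad
\tilde S_n^\circ=\frac1n\sum_{k=1}^n\left\{\Fb_n''(X_k)-\frac{Z_k-\bar Z}{\sqrt n}\right\}^2.
\end{equation}
Deleting terms with coinciding indices is a familiar device in high-dimensional testing \citep[see e.g.][]{CheQin10}.

\begin{prop}
\label{propC}
Suppose that $P=P_0$ and $\gamma>\gamma_1$, or that~\eqref{local} holds. Then
\begin{equation}
\label{powC}
\Pr\{\pMP(S_n^\circ)\le\alpha\}=\Phi\left(\frac{\mu_n-z\sqrt{2\rho_n+2+v}}{\sqrt{2\rho_n+2}}\right)+o(1).
\end{equation}
If $P=P_0$ and the multipliers are Rademacher, then $\pMP(S_n^\circ)$ is asymptotically uniform for every $\gamma>e^{1/e}$, and tends to $0$ in probability for every $\gamma<e^{1/e}$.
\end{prop}

\subsection{The corrected goodness-of-fit procedure}
\label{procedure}

Proposition~\ref{propC} suggests the following test.
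\begin{enumerate}
\item Compute $\theta_n$ and the statistic $S_n^\circ$ in~\eqref{loo}.
\item Compute $\tilde S_n^\circ$ for many independent sets of Rademacher multipliers.
\item Report the proportion of replicates that are at least $S_n^\circ$.
\end{enumerate}
Its cost is that of the original multiplier procedure. Its range of validity extends from $d\approx1.44\log n$ to $d\approx2.72\log n$. It should not be used beyond that range, since it then rejects a true hypothesis with probability tending to one.

By~\eqref{powPB} and~\eqref{powC}, the parametric bootstrap of $S_n^*$ needs a value of $\mu_n$ larger by the factor $\sqrt{(\rho_n+6)/(\rho_n+1)}$ to reach the same local power. There are two reasons for this gain. The deleted terms add only noise. Moreover, the statistic and its multiplier replicates share a term proportional to the number of pairs with $X_i\le X_k$. This term cancels from the multiplier $p$-value, whereas the parametric bootstrap must allow for its fluctuations.

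\subsection{About the assumptions}

Assumptions (A4) and (A5) are trivial for a simple hypothesis. In Appendix~\ref{normal}, they are verified for the multivariate normal model, with its $d(d+3)/2$ parameters estimated by maximum likelihood. As in \citet{KojYan12}, the information matrix is estimated by the sample covariance of the scores. The verification covers $P=P_0$ and all local alternatives with the same mean and covariance as $P_0$.

For an example, let $P_0$ be standard normal and $\dd P/\dd P_0=1+\eta_n\chi(x_1)$, where $\chi\ne0$ is bounded and orthogonal in $L^2(\Phi)$ to the polynomials of degree at most two. Then $\mu_n\sim c\,s_n\eta_n^2$ for some $c>0$, so that every limiting power in $(\alpha,1)$ occurs in~\eqref{powPB}.

Assumption (A2) restricts the point of the model at which the tests are studied, and the numerical values of the thresholds are specific to it. Other dependence structures are not treated here, nor is the boundary case $\gamma=e^{1/e}$.

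\section{Illustration}

Table~\ref{limits} evaluates \eqref{powMP} and \eqref{powC} for $\alpha=0.05$. Its entries are limits and not simulation results. Some error terms in the proofs decrease only like $(34/35)^d$, so the table should not be read as a prediction for small $d$.

\begin{table}[ht]
\centering
\caption{Limiting rejection rates (in \%) of the multiplier tests when $n\gg3^{d/2}$. The last row refers to local alternatives against which the parametric bootstrap of $S_n^*$ has power 50\%.}
\label{limits}
\medskip
\begin{tabular}{lrrrrr}
\toprule
Limit of $n/2^d$ & 0 & 1 & 4 & 16 & $\infty$\\
\midrule
Level of $S_n^*$, normal multipliers & 9.0 & 7.7 & 6.4 & 5.5 & 5.0\\
Level of $S_n^*$, Rademacher multipliers & 17.1 & 12.2 & 8.2 & 6.0 & 5.0\\
Level of the corrected procedure & 5.0 & 5.0 & 5.0 & 5.0 & 5.0\\
Power of the corrected procedure & 99.1 & 92.4 & 75.2 & 59.0 & 50.0\\
\bottomrule
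\end{tabular}
\end{table}

Both changes made in Section~\ref{procedure} are needed. Switching to Rademacher multipliers alone worsens the level, while deleting the terms alone makes the test conservative by~\eqref{powC}.

\appendix

\section{Proofs of the propositions}
\label{proofs}

We drop the index $n$ from $\rho_n,s_n,\sigma_n,\mu_n$, and note that $\sigma^2=n^33^{-d}+n^46^{-d}$. By passing to subsequences, we may assume that $\rho$, $3^d/n^2$ and $s\mu/\sigma$ converge in $[0,\infty]$.

Let $\eps=\|P-P_0\|$. Under~\eqref{local}, $\eps^2=O\{s^{-1}+n^{-1}(3/2)^{d/2}\}$ is exponentially small in $d$. Lemmas~\ref{lemmom} and~\ref{lemjoint} hold for any sequence of distributions $P$ with $\eps\to0$, and we assume $\eps\le1$.

\subsection{Moments and asymptotic normality}

Let $\bar F(x)=P\{y:y\ge x\}$, define $\bar F_0$ similarly, and put
\begin{gather*}
G=F_0^{1-1/d},\qquad\bar G=\bar F_0^{1-1/d},\qquad m=PF=P\bar F,\\
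a(x,y)=\1(x\le y)-F(y),\qquad \kappa(x,x')=\bar F(x\vee x'),\qquad h(x,x')=\int a(x,y)a(x',y)\,\dd P(y),\\
\Gamma(y,y')=\int a(x,y)a(x,y')\,\dd P(x)=F(y\wedge y')-F(y)F(y').
\end{gather*}
Double subscripts denote evaluation at observations, as in $a_{ik}=a(X_i,X_k)$. We also write $A_{ik}=\1(X_i\le X_k)$ and $q_k=F(X_k)$.

\begin{lem}
\label{lemmom}
\begin{enumerate}[(i)]
\item If $\|\nu\|<\infty$, then $|\nu\{y:y\le x\}|\le\|\nu\|G(x)$. Moreover, $F\le2G$, $\bar F\le2\bar G$, and $PG^t$ and $P\bar G^t$ are at most $2(1+t)^{1-d}$ for $t>0$.
\item Consider a fixed finite system of inequalities $X_i\le X_j$ that has probability $\omega>0$ for i.i.d.\ uniform variables on $(0,1)$. Under $P$, its probability is $\omega^d\{1+O(\eps)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from H\"older's inequality, $\|P\|\le2$ and $P_0F_0^t=P_0\bar F_0^t=(1+t)^{-d}$. For (ii), suppose that $r$ observations are involved. Under $P_0$, the probability is $\omega^d$. The density of $P^{\otimes r}$ is within $(1+\eps)^r-1$ of 1 in $L^d(P_0^{\otimes r})$. By H\"older's inequality, the two probabilities differ by $O(\eps\omega^{d-1})$.
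\end{proof}

Each expectation below is the probability of such a system. Computing $\omega$ with the kernel $\min(u,u')$ on $(0,1)^2$ gives, for fixed integers $j\ge1$,
\begin{equation}
\label{moments}
\begin{gathered}
PF^j\sim P\bar F^j\sim(j+1)^{-d},\qquad PF\bar F\sim6^{-d},\qquad E\kappa_{12}^2\sim6^{-d},\qquad E\kappa_{12}^4\sim15^{-d},\\
E\kappa_{12}\kappa_{13}\sim\left(\tfrac2{15}\right)^d,\qquad E\kappa_{12}^2\kappa_{13}^2\sim\left(\tfrac{13}{315}\right)^d,\qquad E\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}\sim\left(\tfrac{17}{630}\right)^d.
\end{gathered}
\end{equation}
The last constant is the sum of the fourth powers of the eigenvalues $\{\pi(j-1/2)\}^{-2}$ of that kernel. The relations for $\kappa$ also hold for the kernel $F(y\wedge y')$. Since $h$ is $\kappa$ centered in both arguments, and $2/15<1/6$, we obtain
\begin{equation}
\label{Gamma}
E\Gamma_{12}^2=Eh_{12}^2\sim6^{-d},\qquad E\Gamma_{12}^4=O(15^{-d}).
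\end{equation}

Next, let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\phi=\phi(\xi_1,\dots,\xi_r)$ be a kernel of fixed order $r$. Both $\phi$ and the law of $\xi_1$ may depend on $n$. Write $\xi_U=(\xi_i)_{i\in U}$. We call $\phi$ {\em regular} if $E\phi^2=O(1)$ and
\begin{enumerate}[(a)]
\item $E[\{E(\phi^2\mid\xi_U)\}^2]=o(n^{|U|})$ for every nonempty $U\subset\{1,\dots,r\}$;
\item for every nonempty proper subset $U$, the integral operator $\mathcal{T}$ from $L^2(\xi_U)$ to $L^2(\xi_{U^c})$ with kernel $\phi$ satisfies $\mathrm{tr}\{(\mathcal{T}^*\mathcal{T})^2\}\to0$.
\end{enumerate}
The quantities in (a) and (b) are fourth powers of norms. Regularity is therefore preserved by linear combinations with bounded coefficients and by symmetrization. It is also preserved by integrating out a variable: for (a) this is Jensen's inequality, and in (b) it amounts to composing $\mathcal{T}$ with an orthogonal projection.

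A kernel is {\em degenerate} if its integral in each variable is zero. Put $V(\phi)=n^{-r/2}\sum\phi(\xi_{i_1},\dots,\xi_{i_r})$, the sum being over distinct indices. The next lemma is a version of the known contraction criteria for normality \citep[see][]{DobPec19}.

\begin{lem}
\label{lemclt}
Let $\phi_1,\dots,\phi_j$ be regular and degenerate. If the covariance matrix of $(V(\phi_1),\dots,V(\phi_j))$ converges, this vector converges to the centered normal law with the limiting covariance.
\end{lem}

\begin{proof}
We use Theorem~1.7 of \citet{DobPec17}, which extends a theorem of de Jong (their Theorem~1.2). It implies that symmetric degenerate $U$-statistics of $\xi_1,\dots,\xi_n$, with distinct fixed orders, unit variances and fourth moments tending to 3, converge jointly to independent standard normal variables. By the Cram\'er--Wold device, after grouping kernels by order and discarding groups with vanishing variance, it suffices to prove that $EV(\phi)^4=3\{EV(\phi)^2\}^2+o(1)$ for symmetric, regular and degenerate $\phi$.

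Expand $EV(\phi)^4=n^{-2r}\sum E\phi_{I_1}\phi_{I_2}\phi_{I_3}\phi_{I_4}$ over quadruples of index tuples. Terms in which an index occurs only once vanish. There are $O(n^{2r-n_3/2-n_4})$ other terms in which $n_3$ indices occur three times and $n_4$ occur four times.

For such a term, let $U=I_1\cap I_2\cap(I_3\cup I_4)$, and let $\chi$ be $\phi_{I_1}\phi_{I_2}$ integrated over the variables indexed by $(I_1\cap I_2)\setminus U$. Define $U'$ and $\chi'$ by exchanging the two pairs. The term equals $E\chi\chi'$, and $|U|+|U'|=n_3+2n_4$. The conditional Cauchy--Schwarz inequality gives $E\chi^2\le E[\{E(\phi_{I_1}^2\mid\xi_U)\}^2]$, and similarly for $\chi'$. If $n_3+n_4>0$, the term is thus $o(n^{n_3/2+n_4})$ by (a).

Suppose now that every index occurs twice. If two index sets overlap without being equal, label them $I_1,I_2$. Then $E\chi^2\to0$ by (b), while $E\chi'^2=O(1)$. The remaining terms consist of two disjoint pairs of equal sets, and contribute $3\{EV(\phi)^2\}^2+o(1)$.
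\end{proof}

For a weight vector $w$, equal to $1=(1,\dots,1)$ or to a vector $Z$ of multipliers, define
\begin{gather*}
Q(w)=\sum_{i,j,k\text{ distinct}}w_iw_ja_{ik}a_{jk},\qquad M(Z)=\sum_i(Z_i^2-1),\\
L_1=(n-1)\sum_i\{\bar F(X_i)-m\},\qquad L_2=(n-1)\sum_i(q_i-m),\\
L_3(Z)=(n-1)\sum_i(Z_i^2-1)\bar F(X_i).
\end{gather*}

\begin{lem}
\label{lemjoint}
These variables are centered and, for every $\gamma$,
\begin{gather*}
\mathrm{Var}\,Q(w)\sim(2\rho+2)s^2,\qquad\mathrm{Var}\,L_1\sim\mathrm{Var}\,L_2\sim s^2,\\
\mathrm{Var}\,L_3(Z)=\{v+o(1)\}s^2,\qquad\mathrm{Var}\,M(Z)=vn.
\end{gather*}
If $\gamma>\gamma_1$ and $Z'$ is an independent copy of $Z$, then
$$
\sigma^{-1}\big(Q(1),Q(Z),Q(Z'),L_1,L_2,L_3(Z),L_3(Z')\big)\quad\mbox{and}\quad n^{-1/2}\big(M(Z),M(Z')\big)
$$
converge jointly to nine independent centered normal variables with the corresponding limiting variances, which may be zero.
\end{lem}

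\begin{proof}
{\em Covariances.} Write
\begin{equation}
\label{Qdec}
Q(w)=(n-2)\sum_{i\ne j}w_iw_jh_{ij}+\sum_{i,j,k\text{ distinct}}w_iw_j(a_{ik}a_{jk}-h_{ij}).
\end{equation}
The two sums are degenerate of orders two and three in $\xi_i=(X_i,Z_i,Z_i')$. By~\eqref{Gamma}, the first term has variance equivalent to $2n^46^{-d}=2\rho s^2$.

For the second, $E(a_{13}a_{23})^2=PF^2(1-F)^2\sim3^{-d}$ and $Eh_{12}^2=o(3^{-d})$. As $A_{23}A_{32}=0$ almost surely, $|a_{23}a_{32}|\le\max(q_2,q_3)$. Also, $|\Gamma_{23}|\le\min(q_2,q_3)$. Hence
$$
|E(a_{13}a_{23})(a_{12}a_{32})|=|E\,\Gamma_{23}a_{23}a_{32}|\le m^2=o(3^{-d}),
$$
and the variance of the second term is equivalent to $2s^2$.

The other variances follow from~\eqref{moments}. All covariances vanish, by degeneracy or by centering of the multipliers, except that of $L_1$ and $L_2$ and those of $L_3$ and $M$ with the same multipliers. After normalization these tend to zero, because $PF\bar F-m^2=o(3^{-d})$ and $m=o(3^{-d/2})$.

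{\em Truncation.} Since $\gamma>\gamma_1$, we can choose $b>e^{-1/3}$ with $3b^2<\min(\gamma,2)$. Put $\tau=b^d$. For small $t>0$, we have $b^t(3+t)>3$, so that
\begin{equation}
\label{trunc}
PG^2\1(G>\tau)\le2\tau^{-t}(3+t)^{1-d}=o(3^{-d}),\qquad 3^d\tau^2=o(n),\qquad\tau^2=o\{(2/3)^d\}.
\end{equation}
The first relation also holds for $\bar G$. At a cost of $o(s)$ in $L^2$, we may therefore replace $F$ and $\bar F$ in $L_1,L_2,L_3$ by $F\1(G\le\tau)$ and $\bar F\1(\bar G\le\tau)$, and the kernel $a_{13}a_{23}$ in the second sum of~\eqref{Qdec} by
$$
\phi=a_{13}a_{23}\1\{G(X_3)\le\tau\},
$$
adjusting the centerings accordingly. Centering and multiplication by the factors involving the multipliers preserve regularity. By Lemma~\ref{lemclt}, it remains to check regularity of the uncentered, unweighted kernels.

{\em Order one.} The fourth moments of $3^{d/2}F\1(G\le\tau)$ and $3^{d/2}\bar F\1(\bar G\le\tau)$ are $O(3^d\tau^2)=o(n)$. The kernel $Z_1^2-1$ is regular by (A3).

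{\em Order two.} Consider $n^2\sigma^{-1}\kappa$, whose second moment is bounded. We use~\eqref{moments} and, in turn, the lower bounds $n^718^{-d}$, $n^69^{-d}$ and $n^836^{-d}$ for $\sigma^4$. The quantity in (a) is $O\{n(234/315)^d\}$ for $|U|=1$ and $O\{n^2(3/5)^d\}$ for $|U|=2$. The trace in (b) is $O\{(34/35)^d\}$.

{\em Order three.} We have $E(a_{13}^4\mid X_3)\le E(a_{13}^2\mid X_3)\le q_3$, $a_{13}^2\le A_{13}+q_3^2$ and $a_{13}^2a_{23}^2\le A_{13}A_{23}+q_3^2$. With~\eqref{moments}, these give the following bounds.
$$
\begin{array}{lll}
\toprule
U & \text{Bound on }E(\phi^2\mid\xi_U) & E[\{E(\phi^2\mid\xi_U)\}^2]\\
\midrule
\{3\} & q_3^2\1\{G(X_3)\le\tau\} & O(\tau^23^{-d})\\
\{1\},\{2\} & E(\kappa_{12}\mid X_U)+PF^3 & O\{(2/15)^d\}\\
\{1,2\} & \kappa_{12}+PF^2 & O(6^{-d})\\
\{i,3\},\ i=1,2 & a_{i3}^2q_3 & O(4^{-d})\\
\{1,2,3\} & a_{13}^2a_{23}^2 & O(3^{-d})\\
\bottomrule
\end{array}
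$$
After multiplication by $9^d$, each entry of the last column is $o(n^{|U|})$, by~\eqref{trunc} and $\gamma>3/2$. For $U=\{3\}$, the trace in (b) is at most $E\Gamma_{12}^4$. For $U=\{1\}$ or $\{2\}$, it is at most $4\tau^2E\Gamma_{12}^2$. Both bounds are $o(9^{-d})$, and complementary sets give the same traces. Hence $3^{d/2}\phi$ is regular.
\end{proof}

\subsection{Expansions of the statistics}

Let $B_k(w)=\sum_{i\ne k}w_ia_{ik}$, $C_k=\sum_{i\ne k}A_{ik}$ and $C=\sum_kC_k$. Put
$$
R=d^{2K}\{n^{3/2}2^{-d}+n^2(2/5)^d\},\qquad R'=1+n2^{-d/2}.
$$
Since $1/2<3^{-1/2}$ and $2/5<6^{-1/2}$, we always have $R=o(\sigma)$. If $\gamma>3/2$, then also $R'=o(\sigma)$. Hoeffding's decomposition, whose second-order terms here have variance $O(n^2m)$, gives
\begin{equation}
\label{edges}
\begin{gathered}
\sum_kB_k(1)=L_1+O_P(R'),\qquad C=n(n-1)m+L_1+L_2+O_P(R'),\\
\sum_{i\ne k}(Z_i^2-1)A_{ik}=L_3(Z)+O_P(R').
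\end{gathered}
\end{equation}

\begin{lem}
\label{lemexp}
If $P=P_0$, then
\begin{align}
n^2S_n^\circ&=C+Q(1)+O_P(R),\label{e1}\\
n^2\tilde S_n^\circ&=C+Q(Z)+\textstyle\sum_{i\ne k}(Z_i^2-1)A_{ik}+O_P(R),\label{e2}\\
n^2S_n^*&=n^2S_n^\circ+n+2L_1+O_P(R+R'),\label{e3}\\
n^2\tilde S_n^*&=n^2\tilde S_n^\circ+n+M(Z)+O_P(R+R').\label{e4}
\end{align}
Under~\eqref{local}, $s\mu=O(\sigma)$, and the same relations hold with remainders $o_P(\sigma)$ after $s\mu$ is added to the right-hand side of~\eqref{e1}.
\end{lem}

\begin{proof}
With $\delta=F-F_0$, we have the identities
\begin{equation}
\label{repr}
\begin{aligned}
\sqrt n\,\Fb_n(X_k)&=1+B_k(1)+D_k+n\delta(X_k),\\
\sqrt n\,\Fb_n''(X_k)&=Z_k-\bar Z+B_k(Z)-\bar ZB_k(1)+D_k',
\end{aligned}
\end{equation}
where $D_k=-q_k-n(F_{\theta_n}-F_0)(X_k)$ and $D_k'=-(Z_k-\bar Z)q_k-\sqrt n\,\zeta_n^\top\dot F_{\theta_n}(X_k)$. By (A4), (A5), Lemma~\ref{lemmom} and $\max_k|Z_k|=O_P(\sqrt n)$,
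\begin{equation}
\label{Dk}
\Delta_k:=|D_k|+|D_k'|\le O_P(d^K)\sqrt n\,G(X_k),\qquad\mbox{uniformly in }k.
\end{equation}
Since $E\{B_k(w)^2\mid X_k\}\le nq_k$, the bounds on $PG^t$ for $t=1,3/2,2$ yield
$$
\sum_kB_k(w)^2=O_P(n^22^{-d}),\qquad\sum_k\Delta_k\{1+|Z_k|+|B_k(w)|+\Delta_k\}=O_P(R).
$$
Furthermore, $E|a_{ik}^2-A_{ik}|\le3PF^2$, so that
$$
\sum_kB_k(w)^2=Q(w)+\sum_{i\ne k}w_i^2A_{ik}+O_P(n^23^{-d}).
$$
Suppose that $\delta=0$. Expanding the squares and using $\bar Z=O_P(n^{-1/2})$ proves~\eqref{e1} and~\eqref{e2} and, with~\eqref{edges}, also~\eqref{e3}. For~\eqref{e4}, note that $\sum_k(Z_k-\bar Z)^2=n+M(Z)+O_P(1)$ and that $\sum_kZ_kB_k(Z)$ has second moment at most $2n^2m$. The cross terms not yet treated contain a factor $\bar Z$, and are $O_P(R')$ by the Cauchy--Schwarz inequality.

Under~\eqref{local}, we must add the terms involving $\delta$. As $|\delta|\le\eps G$, we have $s\mu=n^3P\delta^2=O(s^2\eps^2)=O(\sigma)$. Also,
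\begin{equation}
\label{shift}
(n^2\eps2^{-d})^2=O\{\sigma n(3/4)^d\}=O\{\sigma s\,n^{-1/2}(27/16)^{d/2}\}=o(\sigma^2),
\end{equation}
whence $n\sum_k|\delta(X_k)|=o_P(\sigma)$.

In $n^2\sum_k\delta(X_k)^2$, the terms with $G(X_k)>\tau$ have total mean $o(\sigma)$ by~\eqref{trunc}. The sum of the others has standard deviation $O(n^{5/2}\eps^2\tau3^{-d/2})=o(\sigma)$. Thus $n^2\sum_k\delta(X_k)^2=s\mu+o_P(\sigma)$, and the Cauchy--Schwarz inequality gives $n\sum_kD_k\delta(X_k)=o_P(\sigma)$.

Finally, $n\sum_kB_k(1)\delta(X_k)$ is centered, with variance
$$
O\left[n^5E\{\Gamma_{12}\delta(X_1)\delta(X_2)\}+n^4\eps^24^{-d}\right].
$$
The operator with kernel $\Gamma$ is dominated by that with kernel $F(y\wedge y')$, whose norm is $O\{(17/630)^{d/4}\}=o(6^{-d/2})$. Together with $n^3P\delta^2=O(\sigma)$ and~\eqref{shift}, this shows that the variance is $o(\sigma^2)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{propS} and of~\eqref{powC}]
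Put
$$
W=s\mu+Q(1)+2L_1,\qquad\tilde W=Q(Z)+L_3(Z)+M(Z),\qquad\tilde\sigma^2=s^2(2\rho+2+v)+vn.
$$
By Lemma~\ref{lemexp} and~\eqref{edges},
\begin{equation}
\label{main}
n^2S_n^*=n+C+W+o_P(\sigma),\qquad n^2\tilde S_n^*=n+C+\tilde W+o_P(\sigma).
\end{equation}
By Lemma~\ref{lemjoint}, the two versions of $\tilde W/\tilde\sigma$ based on $Z$ and $Z'$ converge to independent standard normal variables. For each $x$, the variable $\Pr(\tilde W/\tilde\sigma\le x\mid X_1,\dots,X_n)$ therefore has mean tending to $\Phi(x)$ and variance tending to zero \citep[cf.][]{BucKoj19}. By monotonicity, the convergence is uniform in $x$. As $\tilde\sigma\ge\sigma$,
\begin{equation}
\label{pMP}
\pMP(S_n^*)=1-\Phi(W/\tilde\sigma)+o_P(1).
\end{equation}
Since $(W-s\mu)/(s\sqrt{2\rho+6})$ is asymptotically standard normal, \eqref{powMP} follows. In the case $\tilde\sigma/\sigma\to\infty$, both sides of~\eqref{powMP} tend to zero because $z>0$. The same argument without the terms $n$, $2L_1$ and $M(Z)$ gives
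\begin{equation}
\label{pC}
\pMP(S_n^\circ)=1-\Phi\left(\frac{s\mu+Q(1)}{s\sqrt{2\rho+2+v}}\right)+o_P(1),
\end{equation}
and hence~\eqref{powC}.

Consider next a parametric bootstrap sample, and mark with $\#$ the quantities defined from it, with $P_{\theta_n}$ in place of $P$. By (A4), the first identity in~\eqref{repr} holds for this sample with no term in $\delta$, and with a term $D_k^\#$ bounded as in~\eqref{Dk}. The moment bounds and Lemma~\ref{lemjoint} hold along every sequence with $\eps\to0$. They thus apply conditionally on the original sample, in probability. The proofs of~\eqref{e1} and~\eqref{e3} give
$$
n^2S_n^{*\#}=n+n(n-1)m^\#+Q^\#(1)+3L_1^\#+L_2^\#+o_P(\sigma),
$$
and $Q^\#(1)+3L_1^\#+L_2^\#$ is conditionally asymptotically normal with variance $s^2(2\rho+12)$. By Lemma~\ref{lemmom}(ii), (A4) and~\eqref{shift},
$$
n^2(m^\#-m)=O_P\{n^22^{-d}(d^Kn^{-1/2}+\eps)\}=o_P(\sigma).
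$$
Inserting the expansion~\eqref{edges} of $C$ in~\eqref{main}, we conclude that
\begin{equation}
\label{pPB}
\pPB(S_n^*)=1-\Phi\left(\frac{W+L_1+L_2}{s\sqrt{2\rho+12}}\right)+o_P(1),
\end{equation}
which proves~\eqref{powPB}.

If $\rho\to\infty$, the arguments of $\Phi$ in~\eqref{pMP} and~\eqref{pPB} differ by $o_P(1)$. If $\rho$ has a finite limit, they converge jointly. Their limits are then almost surely different, because $L_2/s$ has a nondegenerate normal limit independent of those of $W/s$ and $L_1/s$. This proves the equivalence statement.

Lastly, let $P=P_0$, $v>0$ and $\gamma<\sqrt3$. Then $\sigma+R+R'=o(\sqrt n)$. Lemma~\ref{lemexp}, \eqref{edges} and the variances in Lemma~\ref{lemjoint} give $n^2S_n^*=n+C+o_P(\sqrt n)$ and $n^2\tilde S_n^*=n+C+M(Z)+o_P(\sqrt n)$. As $M(Z)/\sqrt{vn}$ is independent of the sample and asymptotically standard normal, $\pMP(S_n^*)\to1/2$ in probability.
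\end{proof}

\subsection{The threshold $e^{d/e}$}

From now on, $P=P_0$ and $\gamma<\infty$. The remaining statements depend on the few observations for which $q_k$ is largest.

The variable $-\log q_1$ is a sum of $d$ independent standard exponential variables. By Cram\'er's theorem,
$$
P(F>e^{-xd})=e^{-d\II(x)+o(d)},\qquad\II(x)=x-1-\log x,\qquad0<x<1.
$$
Let $u\in(0,1)$ solve $\II(u)=\log\gamma$, and put $\lambda=ne^{-ud}$ and $\ell=\max_knq_k$. Then $\ell=\lambda e^{o_P(d)}$. The function $\II$ is decreasing, with $\II(1/e)=1/e$. Hence $\lambda$ grows exponentially in $d$ if $\gamma>e^{1/e}$, and decreases exponentially if $\gamma<e^{1/e}$.

For a small fixed $\beta>0$, define
$$
t=e^{-(u+\beta)d},\qquad H=\{k:q_k>t\},\qquad J=E|H|.
$$
The limit of $d^{-1}\log J$ is $\II(u)-\II(u+\beta)$, which is positive and tends to zero with $\beta$. In particular, $1\le|H|\le2J$ with probability tending to one.

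We record two estimates. First, $P(F<e^{-xd})\le e^{-xd/2}PF^{-1/2}=(2e^{-x/2})^d$. A union bound with $x$ large gives $\max_kq_k^{-1/d}=O_P(1)$, so that~\eqref{Dk} becomes
\begin{equation}
\label{Dk2}
\Delta_k\le O_P(d^K)\sqrt n\,q_k,\qquad\mbox{uniformly in }k.
\end{equation}
Second, suppose that $\gamma\le\gamma_1$, which means that $u\ge1/3$. With $x=u+\beta$ and $y=1/x-1\in(0,2)$,
$$
PF^2\1(F\le t)\le t^{2-y}(1+y)^{-d}=e^{-d\{2x+\II(x)\}}.
$$
The function $2x+\II(x)$ is strictly increasing on $[1/3,1)$. Therefore, for some $\beta'>0$ and all large $n$,
\begin{equation}
\label{low}
n^3PF^2\1(F\le t)\le\lambda^2e^{-\beta'd}=o_P(\ell^2).
\end{equation}

Let $\HH$ be the $\sigma$-field generated by $H$ and $(X_k)_{k\in H}$, let $\mathcal{N}$ be the centered normal law with covariance $(n\Gamma_{kk'})_{k,k'\in H}$, and let $B(w)=(B_k(w))_{k\in H}$. The Euclidean norm is denoted by $|\cdot|$.

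\begin{lem}
\label{lemhub}
Let $\gamma>e^{1/e}$ and let $\beta$ be small enough. On an extension of the probability space, there are vectors $Y$ and $\tilde Y$ such that $Y$ has law $\mathcal{N}$ given $\HH$, $\tilde Y$ has law $\mathcal{N}$ given the sample, and
$$
|B(1)-Y|+|B(Z)-\tilde Y|=o_P(\lambda^{2/5}).
$$
\end{lem}

\begin{proof}
Let $\xi_i$ be independent centered vectors in $\Rset^j$ whose sum has covariance $\Sigma'$. For any $r>0$, the 1-Wasserstein distance between the law of $\sum_i\xi_i$ and $N(0,\Sigma)$ is at most a universal constant times
\begin{equation}
\label{lind}
r\sqrt j+r^{-1}\sum_{k,k'}|\Sigma_{kk'}-\Sigma_{kk'}'|+r^{-2}\sum_iE|\xi_i|^3.
\end{equation}
Indeed, convolving a 1-Lipschitz function with $N(0,r^2I)$ changes it by at most $r\sqrt j$, and makes its second and third directional derivatives $O(r^{-1})$ and $O(r^{-2})$. Lindeberg's replacement argument then gives the last term, and interpolation between the two normal laws gives the middle one.

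We work on the event $1\le|H|\le2J\le\ell$, which belongs to $\HH$ and has probability tending to one. Given $\HH$, the $X_i$ with $i\notin H$ are i.i.d.\ with law $P(\,\cdot\mid F\le t)$, which is at total variation distance $J/n$ from $P$. For $i\notin H$ and $k,k'\in H$, it follows that
$$
|E(a_{ik}\mid\HH)|\le J/n,\qquad|E(a_{ik}a_{ik'}\mid\HH)-\Gamma_{kk'}|\le2J/n,\qquad E(a_{ik}^2\mid\HH)\le2\ell/n.
$$
Put $\mathbf{a}_i=(a_{ik})_{k\in H}$. Then $\sum_{i\notin H}E(|\mathbf{a}_i|^3\mid\HH)=O(J^{3/2}\ell)$. The covariance of $\sum_{i\notin H}\mathbf{a}_i$ given $\HH$ differs entrywise from that of $\mathcal{N}$ by $O(J)$. The covariance of $\sum_{i\notin H}Z_i\mathbf{a}_i$ given the sample is $\sum_{i\notin H}\mathbf{a}_i\mathbf{a}_i^\top$. Each of its entries differs from $n\Gamma_{kk'}$ by $O(J+\sqrt\ell)$ in $L^1$ given $\HH$.

Centering the $\mathbf{a}_i$ in the first sum, and restoring the indices $i\in H$ in both sums, costs $O(J^{3/2})$. Applying~\eqref{lind} with $r=\ell^{1/3}$, we find that the law of $B(1)$ given $\HH$, and that of $B(Z)$ given the sample, are within $O_P(J^3\ell^{1/3})$ of $\mathcal{N}$. This is $o_P(\lambda^{2/5})$ for small $\beta$, and optimal couplings give the result.
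\end{proof}

The lemma will be used through the following conditional argument, which is in the spirit of \citet{CavGeo20}. Suppose that a function $W$ of the sample and a replicate $\tilde W$ satisfy
\begin{equation}
\label{transfer}
W=f(Y)+o_P(r),\qquad\tilde W=f(\tilde Y)+o_P(r),
\end{equation}
where $r>0$ is $\HH$-measurable. Suppose also that, with probability tending to one, the c.d.f.\ $\Psi$ of $f(Y)/r$ given $\HH$ admits a fixed modulus of continuity. Then
$$
\Pr(\tilde W\ge W\mid X_1,\dots,X_n)=1-\Psi(W/r)+o_P(1)=1-\Psi\{f(Y)/r\}+o_P(1),
$$
which is asymptotically uniform. To check the continuity requirement, we shall use that the conditional variance of $Y_k$ is $nq_k(1-q_k)$, with $\max_kq_k\to0$ in probability.

\begin{proof}[\bf Proof of Propositions~\ref{propT} and~\ref{propC} for $\gamma>e^{1/e}$]
For $T_n^*$, take $f(y)=\max_k|y_k|$ and $r=\sqrt{nt}/J$. The conditional density of $f(Y)$ is at most the sum of those of the $|Y_k|$, so that of $f(Y)/r$ is bounded by a constant.

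Bernstein's inequality, applied given $X_k$, and a union bound show that
$$
\max_k|B_k(1)|=O_P(\sqrt{d\ell}),\qquad\max_{k\notin H}|B_k(1)|=O_P(\sqrt{dnt}),\qquad\max_{k\notin H}\sum_{i\ne k}a_{ik}^2=O_P(nt).
$$
Here we used that $\log n=O(d)$ and that $nt$ grows exponentially for small $\beta$. As the multipliers are normal, $\max_{k\notin H}|B_k(Z)|=O_P(\sqrt{dnt})$ and $\max_k|Z_k|=O_P(\sqrt d)$. By~\eqref{repr} and~\eqref{Dk2}, $\sqrt n\,\Fb_n(X_k)$ and $\sqrt n\,\Fb_n''(X_k)$ differ from $B_k(1)$ and $B_k(Z)$ by $O_P(\sqrt d+d^K\ell/\sqrt n)$, uniformly in $k$.

Since $\ell/\sqrt n=\sqrt\lambda\,e^{-ud/2+o_P(d)}$ and $r=\sqrt\lambda\,e^{-\beta d/2}/J$, this error and $\lambda^{2/5}$ are both $o_P(r)$ for small $\beta$. Moreover, $r+\sqrt{dnt}=o_P(\sqrt\ell)$, whereas $\sqrt\ell/f(Y)$ and $\sqrt\ell/f(\tilde Y)$ are $O_P(1)$. With probability tending to one, the maxima defining $T_n^*$ and $\tilde T_n^*$ are thus attained in $H$. Hence~\eqref{transfer} holds with $W=\sqrt n\,T_n^*$ and $\tilde W=\sqrt n\,\tilde T_n^*$.

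For $S_n^\circ$ with Rademacher multipliers, the case $\gamma_1<\gamma\le\infty$ follows from~\eqref{pC}. Let $\gamma\le\gamma_1$. For weights $w_i=\pm1$,
$$
Q(w)=|B(w)|^2-\sum_{k\in H}\sum_{i\ne k}a_{ik}^2+Q'(w),
$$
where $Q'(w)$ collects the terms of $Q(w)$ with $q_k\le t$. Decomposing it as in~\eqref{Qdec} gives
$$
EQ'(w)^2=O\{n^4E\Gamma_{12}^2+n^3PF^2\1(F\le t)\}.
$$
Since $\gamma_1^4<6$, $\gamma_1^{3/2}<2$ and $\gamma_1^2<5/2$, both $n^46^{-d}$ and $R$ tend to zero. By~\eqref{low}, $Q'(w)=o_P(\ell)$.

Let $W$ and $\tilde W$ be $n^2S_n^\circ$ and $n^2\tilde S_n^\circ$ minus the common term $C-\sum_{k\in H}\sum_{i\ne k}a_{ik}^2$. By~\eqref{e1} and~\eqref{e2}, they equal $|B(1)|^2$ and $|B(Z)|^2$ up to $o_P(\ell)$. As $|Y|+|\tilde Y|=O_P(\sqrt{J\ell})$, Lemma~\ref{lemhub} gives~\eqref{transfer} with $f(y)=|y|^2$ and $r=\ell$, provided that $\beta$ is small. Given $\HH$, the variable $|Y|^2$ is the sum of a $\chi_1^2$ variable, multiplied by a factor of at least $\ell/2$, and of an independent term. Thus $\Psi$ is H\"older continuous of order $1/2$ with a universal constant, as required.
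\end{proof}

\begin{proof}[\bf Proof of Propositions~\ref{propT} and~\ref{propC} for $\gamma<e^{1/e}$]
Choose $\beta$ so small that $J\lambda e^{\beta d}\to0$. With probability tending to one, $\ell\le\lambda e^{\beta d}$, and we have
$$
E\sum_{k\in H}C_k\1(nq_k\le\lambda e^{\beta d})\le J\lambda e^{\beta d}\to0.
$$
By~\eqref{low},
$$
E\sum_{k\notin H}\{C_k(C_k-1)+C_knq_k\}\le2\lambda^2e^{-\beta'd}.
$$
Consequently, $\max_kC_k\le1$ with probability tending to one, and $\sum_kC_knq_k=o_P(\ell^2)$. By (A4), (A5) and $\max_kq_k^{-1/d}=O_P(1)$, we have, uniformly in $k$,
\begin{align*}
\sqrt n\,\Fb_n(X_k)&=1+C_k-\{1+o_P(1)\}nq_k,\\
\sqrt n\,\Fb_n''(X_k)&=Z_k-\bar Z+\sum_{i\ne k}(Z_i-\bar Z)A_{ik}+o_P(1)nq_k.
\end{align*}

Since $\ell\to0$ in probability, $\sqrt n\,T_n^*\le2+o_P(1)$. On the other hand, $EC\le n^22^{-d}=o(n)$, so that $C_k=0$ for all but $o_P(n)$ indices. For normal multipliers, the maximum of $|Z_k|$ over the indices with $C_k=0$ tends to infinity in probability, and hence so does $\sqrt n\,\tilde T_n^*$. Therefore $\pMP(T_n^*)\to1$ in probability.

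For Rademacher multipliers, put $\Lambda=\sum_k(nq_k)^2\ge\ell^2$. The same two expansions give
$$
n^2S_n^\circ=C+\{1+o_P(1)\}\Lambda,\qquad n^2\tilde S_n^\circ=C+O(|\bar Z|C)+o_P(\Lambda).
$$
It remains to show that $|\bar Z|C=o_P(\ell^2)$. If $\gamma<\sqrt2$, then $C=0$ with probability tending to one. Otherwise, $u<2/5$, because $\II(2/5)<\log\sqrt2$, and
$$
|\bar Z|C/\lambda^2=O_P(n^{-1/2}2^{-d}e^{4d/5}).
$$
This is exponentially small since $e^{4/5}<2^{5/4}$. Hence $\Pr(\tilde S_n^\circ\ge S_n^\circ)\to0$, that is, $\pMP(S_n^\circ)\to0$ in probability.
\end{proof}

\section{Details for the multivariate normal model}
\label{normal}

Let $\theta$ consist of the means and of the distinct entries of the covariance matrix, and let $f_\theta$ be the normal density. Let $\theta_n$ be the maximum likelihood estimator and $\psi_n=\hat I^{-1}\dot f_{\theta_n}/f_{\theta_n}$, where $\hat I$ is the empirical covariance matrix of the scores at $\theta_n$. We assume that $P=P_0$, or that $P$ is a local alternative with the same mean and covariance as $P_0$. By invariance under changes of location and scale in each coordinate, we may take $P_0=P_{\theta_0}$ to be standard normal. Below, $c$ denotes a generic absolute constant.

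On the ball $\mathcal{B}=\{\theta:|\theta-\theta_0|\le d^{-3}\}$, every first and second partial derivative of $\log f_\theta(x)$ in $\theta$ is bounded by $c(1+|x|^2)$. The score therefore has norm at most $cd(1+|x|^2)$, and
$$
\sup_{\theta\in\mathcal{B}}\frac{|\dot f_\theta(x)|}{f_{\theta_0}(x)}\le cd(1+|x|^2)\exp\{cd^{-2}(1+|x|^2)\}.
$$
In $L^{2d}(P_0)$, the norm of $1+|x|^2$ is $O(d^2)$ and that of the exponential is $O(1)$. The left-hand side thus has norm $O(d^3)$ in $L^d(P_0)$. Integration along a segment and Lemma~\ref{lemmom}(i) give, for $\theta,\theta'\in\mathcal{B}$,
\begin{equation}
\label{lip}
\|P_\theta-P_{\theta'}\|\le cd^3|\theta-\theta'|,\qquad|\dot F_\theta(x)|\le cd^3F_0(x)^{1-1/d}.
\end{equation}

The coordinates have uniformly bounded fourth moments under $P$, because $\|P\|\le2$, and under every $P_\theta$ with $\theta\in\mathcal{B}$. Hence $|\theta_n-\theta_0|$ and $|\theta_n^\#-\theta_n|$ are $O_P(d/\sqrt n)$. Both estimates lie in $\mathcal{B}$ with probability tending to one, and~\eqref{lip} gives (A4) with $K=4$.

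To compare $\hat I$ with the Fisher information at $\theta_0$, replace in turn $\theta_n$ by $\theta_0$, the empirical measure by $P$, and $P$ by $P_0$. The derivative bounds, Chebyshev's inequality and the Cauchy--Schwarz inequality, respectively, control the three changes. In Frobenius norm, their total is $O_P\{d^c(n^{-1/2}+\eps)\}=o_P(1)$. The Fisher information is diagonal with entries 1 and $1/2$, so the operator norm of $\hat I^{-1}$ is $O_P(1)$. Given the sample, $\zeta_n$ is centered with covariance $\hat I^{-1}$. Hence $|\zeta_n|=O_P(d)$, and~\eqref{lip} gives (A5) with $K=4$.

\begin{thebibliography}{99}

\bibitem[Bollob\'as and Brightwell(1995)]{BolBri95}
B.~Bollob\'as and G.~Brightwell. Random high-dimensional orders. {\em Advances in Applied Probability}, 27:161--184, 1995.

\bibitem[B\"ucher and Kojadinovic(2019)]{BucKoj19}
A.~B\"ucher and I.~Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. {\em Journal of Theoretical Probability}, 32:1145--1165, 2019.

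\bibitem[Burke(2000)]{Bur00}
M.~D. Burke. Multivariate tests-of-fit and uniform confidence bands using a weighted bootstrap. {\em Statistics and Probability Letters}, 46:13--20, 2000.

\bibitem[Cavaliere and Georgiev(2020)]{CavGeo20}
G.~Cavaliere and I.~Georgiev. Inference under random limit bootstrap measures. {\em Econometrica}, 88:2547--2574, 2020.

\bibitem[Chen and Qin(2010)]{CheQin10}
S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. {\em Annals of Statistics}, 38:808--835, 2010.

\bibitem[Chernozhukov et~al.(2017)]{CCK17}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. {\em Annals of Probability}, 45:2309--2352, 2017.

\bibitem[Chernozhukov and Koike(2026)]{CheKoi26}
V.~Chernozhukov and Y.~Koike. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214, 2026.

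\bibitem[D\"obler and Peccati(2017)]{DobPec17}
C.~D\"obler and G.~Peccati. Quantitative de Jong theorems in any dimension. {\em Electronic Journal of Probability}, 22, 2017. arXiv:1603.00804.

\bibitem[D\"obler and Peccati(2019)]{DobPec19}
C.~D\"obler and G.~Peccati. Quantitative CLTs for symmetric $U$-statistics using contractions. {\em Electronic Journal of Probability}, 24, 2019.

\bibitem[Fang and Koike(2024)]{FanKoi24}
X.~Fang and Y.~Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. {\em Annals of Applied Probability}, 34, 2024. arXiv:2009.00339.

\bibitem[Genest and R\'emillard(2008)]{GenRem08}
C.~Genest and B.~R\'emillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44:1096--1127, 2008.

\bibitem[Kojadinovic and Yan(2012)]{KojYan12}
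I.~Kojadinovic and J.~Yan. Goodness-of-fit testing based on a weighted bootstrap: A fast large-sample alternative to the parametric bootstrap. {\em Canadian Journal of Statistics}, 40:480--500, 2012. arXiv:1202.5682.

\bibitem[Pouzo(2015)]{Pou15}
D.~Pouzo. Bootstrap consistency for quadratic forms of sample averages with increasing dimension. {\em Electronic Journal of Statistics}, 9, 2015. arXiv:1411.2701.

\bibitem[Stute et~al.(1993)]{Stu93}
W.~Stute, W.~Gonz\'alez Manteiga, and M.~Presedo Quindimil. Bootstrap based goodness-of-fit tests. {\em Metrika}, 40:243--256, 1993.

\bibitem[Tan and Zhu(2022)]{TanZhu22}
F.~Tan and L.~Zhu. Integrated conditional moment test and beyond: when the number of covariates is divergent. {\em Biometrika}, 109, 2022. arXiv:1905.08011.

\bibitem[van Hameren et~al.(1997)]{Ham97}
A.~van Hameren, R.~Kleiss, and J.~Hoogland. Gaussian limits for discrepancies. I: Asymptotic results. {\em Computer Physics Communications}, 107:1--20, 1997.

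\end{thebibliography}

\end{document}
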